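\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RSE}{\mathrm{RSE}}

\title{A Telescoping Proof of Shaping Error Bounds\\ Under Transition Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct reward comparisons remove potential shaping from two reward functions before measuring the distance between them. When some transitions are unsampled, part of the shaping survives. Nyanhongo, Henrique and Santos (2025) bounded the resulting relative shaping error by $M/(3Z)$, $2M/(3Z)$ and $M/Z$ for the SRRD, DARD and EPIC pseudometrics, where $M$ and $Z$ are the largest magnitudes of the potential and of the unshaped reward. Their proof expands each method separately and examines nine cases. This paper obtains all three bounds from one observation: apart from a constant, each method is a sum along a path, and only the end edges of that path can be missing. The shaping therefore telescopes to a difference of two discounted potentials. The proof has no case analysis, and it holds for every pattern of unsampled non-forward transitions.
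\end{abstract}

\section{Introduction}

Reward functions specify what an agent should achieve in a sequential decision problem, and comparing them is a basic step in evaluating learned rewards. A useful comparison must ignore potential shaping, which changes reward values but preserves optimal policies \citep{ng}. Direct comparison methods do this by \emph{canonicalization}: they add reward averages chosen so that the potentials cancel. Under \emph{transition sparsity}, some of the transitions in these averages were never sampled, and the cancellation is incomplete.

\citet{srrd} introduced the Sparsity Resilient Reward Distance (SRRD) for this setting. Their main theorem (Theorem 1 there) bounds the shaping left by SRRD and by two earlier methods, the Equivalent-Policy Invariant Comparison (EPIC) and the Dynamics-Aware Reward Distance (DARD). Its proof multiplies each incompletely sampled average by a sampling fraction, expands the residual as a polynomial in these fractions and the discount factor, and estimates the coefficients. This is done in a best, an average and a worst case for each of the three methods.

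\paragraph{Contributions}
We prove the same theorem, with the same constants, by a single telescoping sum. The key step is to list the terms of each method in the order of a path (Section \ref{sec:approach}) and to bound the shaping before averaging. The sampling fractions then never enter the calculation, so the expansions and the nine cases disappear. The proof (Appendix \ref{ap:proof}) uses no earlier result. It covers both the fraction model of the original proof and the estimators computed from a given sample, whose missing transitions need not be random.

\section{Related Works}

EPIC is due to \citet{epic}, who showed that its canonical reward is invariant to shaping when all required rewards are available. \citet{dard} proposed DARD, which keeps this invariance while evaluating rewards closer to feasible transitions. \citet{starc} developed a family of pseudometrics that bound worst-case regret from both sides. These guarantees concern fully specified reward functions. The closest work to ours is \citet{srrd}, from which we take SRRD, the relative shaping error, the distinction between forward and non-forward transitions, and the statement of Theorem \ref{th:main}. Theirs is the only earlier proof of that theorem that we know of. Their appendix also gives a separate regret bound, which we do not consider.

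The telescoping of potential shaping along a trajectory is classical \citep{ng}. \citet{jenner} developed it into a calculus on transition graphs, in which shaping is a discounted gradient and a return is a line integral. Cancellation between successive terms also guides the construction of SRRD in \citet{srrd}. What we add is the observation that, if edges may be traversed in either direction, each method consists of one path with all of its non-forward terms at the ends.

\section{Preliminaries}

This section fixes notation, recalls the three canonicalization methods, and specifies how they treat unsampled transitions.

\subsection{Markov Decision Processes}

Consider a Markov Decision Process with states $\mathcal S$, actions $\mathcal A$, discount factor $\gamma\in[0,1]$ and reward function $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$. A \textbf{reward sample} records the values of $R$ on a finite set $B$ of transitions. We write $S^{\mathcal D}$ for the set of states occurring in $B$. All states below belong to $S^{\mathcal D}$, and $\gamma^0=1$ throughout.

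\subsection{Policy Invariance and Direct Reward Comparisons}

Shaping $R$ by a potential $\phi:\mathcal S\to\mathbb R$ produces the reward
\[
R'(s,a,s')=R(s,a,s')+\gamma\phi(s')-\phi(s).
\]
At a transition $t=(s,a,s')\in B$, the three canonical rewards are
\begin{align}
C_{EPIC}(R)(t)&=R(t)+\E\big[\underline{\gamma R(s',A,S')}-\underline{R(s,A,S')}-\boxed{\gamma R(S,A,S')}\,\big],\label{eq:epic}\\
C_{DARD}(R)(t)&=R(t)+\E\big[\gamma R(s',A,S'')-R(s,A,S')-\underline{\gamma R(S',A,S'')}\big],\label{eq:dard}\\
C_{SRRD}(R)(t)&=R(t)+\E\big[\gamma R(s',A,S_1)-R(s,A,S_2)-\boxed{\gamma R(S_3,A,S_4)}+\gamma^2R(S_1,A,S_5)\nonumber\\
&\qquad\qquad\quad-\gamma R(S_2,A,S_6)+\underline{\gamma R(S_3,A,S_6)}-\underline{\gamma^2R(S_4,A,S_5)}\big].\label{eq:srrd}
\end{align}
Here $A$ is a random action. In EPIC, the random states $S$ and $S'$ are drawn without reference to $t$. In DARD, $S'$ and $S''$ are successors of $s$ and $s'$. In SRRD, $S_3$ is drawn from the starting states of sampled transitions, $S_2$ is a non-terminal successor of $s$, and $S_1,S_4,S_5,S_6$ are successors of $s',S_3,S_1,S_2$, respectively.

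The underlined terms are those that \citet{srrd} classify as \textbf{non-forward}, because their destination is not generated from their origin. The other terms are \textbf{forward}. We call the two boxed terms \textbf{global}, because their distributions do not depend on $t$. This is the only property of the distributions that we use.

\subsection{Unsampled Transitions}

A sample-based approximation omits the transitions whose rewards are unavailable, without rescaling what remains. We record the omissions by indicators.

\begin{definition}[Sample-Based Approximation]
\label{def:sample}
The approximation $\hat C$ of a method $C$ replaces each $R(X,A,Y)$ in its formula by $I\cdot R(X,A,Y)$, read as $0$ when $I=0$. Each term has its own random indicator $I\in\{0,1\}$ and may have its own action. The leading term $R(t)$ has $I=1$. The distribution of the global term's transition and indicator does not depend on $t$, and the same random variables are used for all rewards sampled on $B$. A term is \textbf{present} if $\Pr(I=1)>0$, and its \textbf{unsampled fraction} is $\Pr(I=0)$.
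\end{definition}

No independence is assumed. If $I$ records whether $(X,A,Y)\in B$, we get the double-batch estimators of \citet{srrd}. If $I$ is an independent coin, we get the fraction model used in their proof. Appendix \ref{ap:sample} verifies both statements.

\section{Approach: Canonical Rewards as Sums Along Paths}
\label{sec:approach}

We arrange the non-global terms of each method so that neighboring terms share a state.

\begin{definition}[Leveled Path]
\label{def:path}
A leveled path is a row of states $x_0,\dots,x_k$, possibly with repetitions, carrying integer levels $\ell_0,\dots,\ell_k\ge0$ with $|\ell_j-\ell_{j-1}|=1$. Neighbors are joined by an edge pointing from the lower level to the higher. An edge from $x$ at level $\ell$ to $y$ at level $\ell+1$ represents the term $\gamma^\ell R(x,A,y)$ if it points right, and $-\gamma^\ell R(x,A,y)$ if it points left.
\end{definition}

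The non-global terms of Equations \ref{eq:epic}--\ref{eq:srrd} are exactly the edges of the following leveled paths. Levels appear below the states, coefficients appear above the edges, and a star marks each non-forward term. The edge $s\to s'$ is the leading term $R(t)$.
\begin{align}
\text{EPIC:}\quad&
\underset{(1)}{S'}\xleftarrow[\ast]{\;-1\;}
\underset{(0)}{s}\xrightarrow{\;+1\;}
\underset{(1)}{s'}\xrightarrow[\ast]{\;+\gamma\;}
\underset{(2)}{S'}\label{path:epic}\\[6pt]
\text{DARD:}\quad&
\underset{(2)}{S''}\xleftarrow[\ast]{\;-\gamma\;}
\underset{(1)}{S'}\xleftarrow{\;-1\;}
\underset{(0)}{s}\xrightarrow{\;+1\;}
\underset{(1)}{s'}\xrightarrow{\;+\gamma\;}
\underset{(2)}{S''}\label{path:dard}\\[6pt]
\text{SRRD:}\quad&
\underset{(1)}{S_3}\xrightarrow[\ast]{\;+\gamma\;}
\underset{(2)}{S_6}\xleftarrow{\;-\gamma\;}
\underset{(1)}{S_2}\xleftarrow{\;-1\;}
\underset{(0)}{s}\xrightarrow{\;+1\;}
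\underset{(1)}{s'}\xrightarrow{\;+\gamma\;}
\underset{(2)}{S_1}\xrightarrow{\;+\gamma^2\;}
\underset{(3)}{S_5}\xleftarrow[\ast]{\;-\gamma^2\;}
\underset{(2)}{S_4}\label{path:srrd}
\end{align}
Every starred edge is at an end of its path, so deleting any of the starred edges leaves a path.

\subsection{Relative Shaping Errors}

The three pseudometrics compare canonical rewards through their Pearson correlation, which ignores additive constants. \citet[Definitions 2 and 3]{srrd} therefore subtract a constant from the residual shaping, and then normalize by a bound on the unshaped canonical reward.

\begin{definition}[Relative Shaping Error (RSE)]
\label{def:rse}
Let $R'$ be $R$ shaped by $\phi$, and suppose that $Z=\max_{t\in B}|R(t)|>0$. Let $K_\phi$ be the contribution of the global term to $\hat C(R')-\hat C(R)$, with $K_\phi=0$ for DARD; it does not depend on $t$. With $n$ the number of terms present at $t$, the effective residual shaping and the relative shaping error are
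\[
\phi_{\tilde R}(t)=\hat C(R')(t)-\hat C(R)(t)-K_\phi,
\qquad
\RSE(\hat C)(t)=\frac{|\phi_{\tilde R}(t)|}{nZ}.
\]
\end{definition}

This $K_\phi$ is the constant that the original proof subtracts whenever transitions are missing, and that proof likewise leaves absent terms out of $n$. The original theorem assumes that the unsampled fraction of forward transitions is negligible, and its proof sets this fraction to zero. We state the hypothesis in that form and relax it in Proposition \ref{prop:forward}.

\begin{theorem}[\citealp{srrd}, Theorem 1]
\label{th:main}
Let $R'_1$ and $R'_2$ be obtained by shaping a non-zero reward sample $R$ on $B$ with potentials $\phi_1$ and $\phi_2$. Assume that every forward term has unsampled fraction zero. Fix $i\in\{1,2\}$ and let $M=\max_{x\in S^{\mathcal D}}|\phi_i(x)|$. Then, for $R'_i$ and every $t\in B$, all three methods satisfy $|\phi_{\tilde R}(t)|\le2M$, and
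\[
\RSE(\hat C_{SRRD})\le\frac{M}{3Z},\qquad
\RSE(\hat C_{DARD})\le\frac{2M}{3Z},\qquad
\RSE(\hat C_{EPIC})\le\frac{M}{Z}.
\]
For $M>0$, these upper bounds increase strictly from SRRD to DARD to EPIC.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:proof}.
\end{proof}

The bound $2M$ is common to the three methods, so their ordering comes from the count $n$ in the denominator. As in the original statement, this orders the upper bounds and need not order the errors on a particular sample. The same argument also shows what happens when a small fraction of the forward transitions is missing.

\begin{proposition}[Unsampled Forward Transitions]
\label{prop:forward}
Drop the assumption on forward terms from Theorem \ref{th:main}, and let $\varepsilon$ be the sum of the unsampled fractions of the unstarred edges at $t$. Then $|\phi_{\tilde R}(t)|\le2M(1+\varepsilon)$. If every forward term is present, the three RSE bounds hold after multiplication by $1+\varepsilon$.
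\end{proposition}

\begin{proof}
See Appendix \ref{ap:forward}.
\end{proof}

\section{Conclusion and Future Work}

The shaping error bounds for EPIC, DARD and SRRD have a common cause. A missing non-forward transition shortens a path without disconnecting it, so only two potentials survive. The argument applies to any canonicalization that is a constant plus a sum along a leveled path with its unreliable terms at the ends. Future work could seek corresponding bounds on the Pearson distance itself. This would require lower bounds on the variance of the unshaped canonical reward, which the normalization $nZ$ does not provide.

\begin{thebibliography}{6}

\bibitem[Gleave et~al.(2021)]{epic}
Adam Gleave, Michael Dennis, Shane Legg, Stuart Russell, and Jan Leike.
Quantifying differences in reward functions.
In \emph{International Conference on Learning Representations}, 2021. arXiv:2006.13900.

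\bibitem[Jenner et~al.(2022)]{jenner}
Erik Jenner, Herke van Hoof, and Adam Gleave.
Calculus on MDPs: Potential shaping as a gradient.
arXiv:2208.09570, 2022.

\bibitem[Ng et~al.(1999)]{ng}
Andrew Y. Ng, Daishi Harada, and Stuart Russell.
Policy invariance under reward transformations: Theory and application to reward shaping.
In \emph{International Conference on Machine Learning}, pp.\ 278--287, 1999.

\bibitem[Nyanhongo et~al.(2025)]{srrd}
Clement Nyanhongo, Bruno Miranda Henrique, and Eugene Santos Jr.
Reward distance comparisons under transition sparsity.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2504.11508.

\bibitem[Skalse et~al.(2024)]{starc}
Joar Skalse, Lucy Farnik, Sumeet Ramesh Motwani, Erik Jenner, Adam Gleave, and Alessandro Abate.
STARC: A general framework for quantifying differences between reward functions.
In \emph{International Conference on Learning Representations}, 2024. arXiv:2309.15257.

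\bibitem[Wulfe et~al.(2022)]{dard}
Blake Wulfe, Ashwin Balakrishna, Logan Ellis, Jean Mercat, Rowan McAllister, and Adrien Gaidon.
Dynamics-aware comparison of learned reward functions.
In \emph{International Conference on Learning Representations}, 2022. arXiv:2201.10081.

\end{thebibliography}

\appendix
\section{Derivations, Theorems and Proofs}

\subsection{Sample-Based Approximations}
\label{ap:sample}

\citet{srrd} use two forms of $\hat C$. We check that Definition \ref{def:sample} includes both.

\paragraph{Double-batch estimators (their Appendix A.1).}
Each state variable has a finite batch of state-action pairs, which is non-empty because the estimator divides by its size. A term $\E[R(X,A,Y)]$ is estimated by averaging over all choices of one pair for $X$ and one pair for $Y$, with the action taken from a specified one of the two. When $X$ is $s$ or $s'$, only the pair for $Y$ is chosen. Transitions outside $B$ are omitted from the sum but still counted in the denominator (their Section 3.3). Draw one pair uniformly and independently for each state variable, and set $I=\mathbf 1\{(X,A,Y)\in B\}$. The estimate is then exactly $\E[I\cdot R(X,A,Y)]$. The batches of the global term are the same for every $t$, as required.

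\paragraph{Fraction model (their Appendix A.2.2).}
Each non-forward expectation of the underlying reward function is multiplied by its own fraction $p\in[0,1]$, which may depend on $t$. Take $I$ independent of the states and actions, with $\Pr(I=1)=p$. Then $\E[I\cdot R(X,A,Y)]=p\,\E[R(X,A,Y)]$. Forward terms have $I=1$.

\subsection{Proof of Theorem \ref{th:main}}
\label{ap:proof}

\begin{proof}
Fix $t\in B$ and one of the methods. Let $x_0,\dots,x_k$ be its path from Equations \ref{path:epic}--\ref{path:srrd}, and let $I_j$ be the indicator of the edge between $x_{j-1}$ and $x_j$. Write $\phi=\phi_i$ and put
\[
h_j=\gamma^{\ell_j}\phi(x_j),\qquad\text{so that}\qquad |h_j|\le M.
\]
Shaping changes a term $\pm\gamma^\ell R(x,A,y)$ by $\pm\big(\gamma^{\ell+1}\phi(y)-\gamma^\ell\phi(x)\big)$. By the sign rule in Definition \ref{def:path}, this equals $h_j-h_{j-1}$ for the $j$th edge, whichever way it points. Since $K_\phi$ removes the global term,
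\begin{equation}
\label{eq:telescope}
\phi_{\tilde R}(t)=\E\Big[\sum_{j=1}^{k}I_j\,(h_j-h_{j-1})\Big].
\end{equation}
Only starred edges can have $I_j=0$, and these lie at the ends of the path. Hence the edges with $I_j=1$ are consecutive, and the sum telescopes to a difference of two of the $h_j$. Its magnitude is at most $2M$, and taking the expectation gives $|\phi_{\tilde R}(t)|\le2M$.

All forward terms are present, so $n\ge6$ for SRRD, $n\ge3$ for DARD and $n\ge2$ for EPIC. Dividing $2M$ by $nZ$ gives the three bounds.
\end{proof}

The intermediate conclusions of the original proof follow as well. If every term is present (its average case), then $n=8,4,4$, and the bounds become $M/(4Z)$, $M/(2Z)$ and $M/(2Z)$. If nothing is unsampled (its best case), the whole residual is $K_\phi+\E[h_k-h_0]$. This is constant for EPIC, whose endpoints do not depend on $t$. It is zero for DARD, where $h_k=h_0$, and for SRRD, where $K_\phi=\E[\gamma\phi(S_3)-\gamma^2\phi(S_4)]=\E[h_0-h_k]$.

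\subsection{Proof of Proposition \ref{prop:forward}}
\label{ap:forward}

\begin{proof}
Equation \ref{eq:telescope} holds for arbitrary indicators. Reset the indicators of all unstarred edges to $1$. The resulting sum has magnitude at most $2M$, as above. Each indicator changed from $0$ to $1$ alters the sum by at most $2M$, and the expected number of changes is $\varepsilon$. Thus $|\phi_{\tilde R}(t)|\le2M(1+\varepsilon)$. If every forward term is present, the lower bounds on $n$ still hold.
\end{proof}

\end{document}
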